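\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{\textbf{Relabelling a Projective Design Produces\\
Every Admissible Limit Law for Every\\
Uniformly Square-Integrable Population}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Selecting a random line of the projective plane $PG(2,q)$ reproduces the
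first- and second-order inclusion probabilities of simple random sampling
without replacement (SRSWOR). Chen recently built a sequence of populations
for which this plan gives an exponential limit while SRSWOR gives a normal
one. We show that neither the population nor the limit has to be special.
Consider the hyperplane designs of $PG(d,q)$, $d\ge2$, with the number $N$ of
points tending to infinity. Take any standardized populations with a fixed
number of study variables and uniformly integrable squares. The limit laws of
the standardized sample total that can be obtained by choosing only the
assignment of units to points are exactly those with mean zero and covariance
at most the identity. For uniformly bounded populations, the whole list of $N$
possible standardized totals can be brought uniformly close to a rearrangement
of any uniformly bounded list with mean zero and identity covariance. As a
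consequence, the usual 95\% interval for a fixed proportion in $(0,1)$ can have
any limiting coverage between $1-1.96^{-2}$ and $1$. The proof combines the
Fourier transform of a randomly arranged population, a packing of subspaces,
the independence of Gauss sums, and partial colouring.
\end{abstract}

\medskip
\noindent
\textbf{MSC2020 subject classifications.}
Primary 62D05, 60F05; secondary 05B05, 05B25, 11T24.

\medskip
\noindent
\textbf{Keywords and phrases.}
Balanced incomplete block design; finite-population asymptotics; Gauss sum;
inclusion probability; partial colouring; Singer difference set.

\section{Introduction}

A design-based confidence interval rests on a variance formula and a central
limit theorem. For a population $y_1,\ldots,y_N$ and a random sample $S$, the
variance of the sample total is determined by the inclusion probabilities
\[
\pi_i=P(i\in S),\qquad \pi_{ij}=P(i,j\in S).
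\]
The limit theorem needs more. It holds for simple random sampling without
replacement (SRSWOR) under a Lindeberg condition \citep{hajek1960}, but
\citet{chen2026} showed that it can fail for a plan with the same $\pi_i$ and
$\pi_{ij}$.

Chen identifies the units with the $N=q^2+q+1$ points of the projective plane
$PG(2,q)$ and takes a random line as the sample. The incidence matrix is
invertible, so one may write down the $N$ sample totals first and solve for the
population. When the totals are centered exponential quantiles in random
order, the solution satisfies the central limit theorem under SRSWOR.

In this construction the population is an output. Its values are, up to scale,
means of large random samples, and so are approximately normally distributed.
In a survey the population is given. It may be binary, categorical or skewed,
and inverting a matrix does not respect such restrictions. Once the population
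and the plane are both fixed, the only freedom left is the \emph{labelling},
which decides the point occupied by each unit. We therefore ask:
{\bf For a given population, which limiting distributions can be produced by
the labelling alone?}

{\bf If the squared standardized values are uniformly integrable, every
distribution allowed by the mean and variance can be produced.}

More precisely, call a law on $\bbR^p$ \emph{admissible} if its mean is zero
and its covariance matrix is at most the identity. Any weak limit of
standardized random vectors is admissible. Theorem~\ref{thm:laws} shows that,
for every sequence of standardized populations with $p$ study variables and
uniformly integrable squares, every admissible law is the limit of the
standardized sample total under suitable labellings. For example, the number
of sampled units having an attribute of prevalence $0.3$ can, after
standardization, converge to a centered exponential, a uniform or a two-point
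law. The result holds along every sequence of prime powers tending to infinity,
and also for the hyperplanes of $PG(d,q)$, whose sampling fraction is about
$1/q$.

Behind this lies a statement about all samples at once. Let $y$ and $w$ be two
uniformly bounded standardized lists of length $N$. Theorem~\ref{thm:uniform}
places $y$ on the points and $w$ on the blocks so that the standardized total
of \emph{every} block is within $o(1)$ of the value of $w$ on that block. Thus,
for bounded data, the first two moments are asymptotically the only link
between the histogram of the population and the histogram of the sample total.

There are two lines of related work. In probability, the central limit theorem
is known to fail under pairwise independence \citep{janson1988}, even with an
almost arbitrary common margin \citep{avanzi2021}. The joint distribution in
those examples is built for the purpose. Ours is prescribed up to relabelling,
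and its support has only $N$ samples, the least number compatible with its
inclusion probabilities. In finite geometry, a binary population is a set of
points, and its sample totals are its intersection sizes with the lines.
\citet{spencer1988} two-coloured any plane of order $q$ with imbalance
$O(\sqrt q)$ on each line, and \citet{nagy2026a,nagy2026b} study extremal
distributions of intersection sizes. Closest in method is \citet{schmidt2019},
who combined Gauss sums of nearly constant phase with a discrepancy theorem to
construct Boolean functions with asymptotically flat Fourier transform. When
the phases are constant, the transform essentially repeats the values of the
original function. Our problem is to obtain two unrelated histograms on the two
sides.

The proof has three steps. First, on an auxiliary group $\bbF_3^s$, we build
two functions that have nearly the required histograms and whose Fourier
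coefficients differ only by phases. Second, we move these functions to the
design, using frequencies at which the eigenvalues of the incidence matrix
supply those phases. This gives a fractional labelling, in which each point
carries a weighted average of population values. Third, we round it to a true
labelling while controlling every block total.

Section~\ref{sec:connection} introduces the designs and fractional labellings.
Section~\ref{sec:cyclic} studies the eigenvalues, and
Section~\ref{sec:construction} carries out the three steps and proves the two
theorems. Section~\ref{sec:illustrations} gives two illustrations, and
Section~\ref{sec:discussion} discusses the scope of the results.

\section{Connecting labellings and sample totals}
\label{sec:connection}

Let $q$ be a prime power and $d\ge2$, and put
\[
N=\frac{q^{d+1}-1}{q-1},\qquad n=\frac{q^d-1}{q-1},\qquad
\lambda=\frac{q^{d-1}-1}{q-1},\qquad \kappa=n-\lambda=q^{d-1}.
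\]
The space $PG(d,q)$ has $N$ points and $N$ hyperplanes, which we call blocks.
Its incidence matrix $A$, with rows indexed by blocks, satisfies
\begin{equation}\label{eq:incidence}
A\mathbf 1=A^\top\mathbf 1=n\mathbf 1,\qquad
AA^\top=A^\top A=\kappa I+\lambda\mathbf 1\mathbf 1^\top .
\end{equation}
A uniformly chosen block therefore has the same $\pi_i$ and $\pi_{ij}$ as
SRSWOR of size $n$. With $\pi_{ii}=\pi_i$, the matrix $(\pi_{ij})=A^\top A/N$
is nonsingular. Each possible sample contributes a matrix of rank one to it, so
no plan with these inclusion probabilities has fewer than $N$ possible samples.

Limits in $N$ are taken along an arbitrary sequence of pairs $(d,q)$ with
$N\to\infty$. Chen's setting is $d=2$. We shall use the bounds $n\le2\kappa$
and $\kappa\ge(N/2)^{1/2}$.

The number $p\ge1$ of study variables is fixed throughout. For a function $f$
from a finite set $\Omega$ to $\bbR^p$ or $\bbC^p$, write
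\[
\|f\|_r=\Bigl(\frac1{|\Omega|}\sum_{x\in\Omega}|f(x)|^r\Bigr)^{1/r},
\qquad \|f\|_\infty=\max_x|f(x)|,
\]
where $|\cdot|$ is the Euclidean norm. We call $f$ \emph{centered} if its
average is zero. A population $y=(y_1,\ldots,y_N)$ with values in $\bbR^p$ is
\emph{standardized} if it is centered and $N^{-1}\sum_iy_iy_i^\top=I_p$. An
affine transformation standardizes any population with nonsingular covariance.
Matrices of order $N$ act on each of the $p$ variables separately.

A labelling is a permutation $\sigma$, and $\sigma(y)_i=y_{\sigma(i)}$. Put
\[
U=\kappa^{-1/2}A.
\]
By \eqref{eq:incidence}, $U$ and $U^\top$ are mutually inverse isometries of
the centered functions. If $y$ is standardized, then so is $U\sigma(y)$. The
\emph{standardized sample total} $T_\sigma$ is a uniformly chosen entry of
$U\sigma(y)$. Since $\kappa=n(N-n)/(N-1)$, the factor $\kappa^{-1/2}$ also
standardizes the total under SRSWOR.

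For functions $h$ and $y$ on possibly different finite sets, write $h\preceq y$
if there is a coupling of uniform random points $X$ and $X'$ of their domains
such that
\[
h(X)=\E\{y(X')\mid X\}.
\]
This relation is transitive. If it holds, then $h$ has the same mean as $y$,
and no larger supremum norm or covariance matrix. Let $\cP(y)$ be the set of
lists $f\preceq y$ of length $N$. These are the lists $Py$ with $P$ doubly
stochastic, and they are our fractional labellings. The set $\cP(y)$ is convex,
and it absorbs small errors.

\begin{lemma}\label{lem:absorb}
Let $y$ be standardized with $\|y\|_\infty\le M$. If $f\in\cP(y)$, and $e$ is
centered with $\|e\|_\infty\le\eta$, then $(f+e)/(1+M\eta)\in\cP(y)$.
\end{lemma}

\begin{proof}
Assume $\eta>0$. The matrix $P_{ij}=N^{-1}\{1+e_i^\top y_j/(M\eta)\}$ is doubly
stochastic, and $Py=e/(M\eta)$. The list in question is a convex combination of
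$f$ and $Py$.
\end{proof}

We shall twice use the following form of the partial colouring method of
\citet{spencer1985}. It is the main partial colouring theorem of
\citet{lovett2015}, with their tolerance parameter sent to zero by compactness.

\begin{theorem}[Lovett and Meka]\label{thm:LM}
Let $v_1,v_2,\ldots$ be finitely many vectors in $\bbR^m$, and let
$u^0\in[-1,1]^m$. Suppose that the thresholds $c_j\ge0$ satisfy
$\sum_j\exp(-c_j^2/16)\le m/16$. Then there is $u\in[-1,1]^m$, with at least
$m/2$ coordinates equal to $\pm1$, such that $|v_j^\top(u-u^0)|\le c_j|v_j|$
for every $j$.
\end{theorem}

Below, $M$ is a fixed bound on the standardized values, and $C$ denotes
constants depending only on $p$ and $M$.

\section{The eigenvalues of a projective design}
\label{sec:cyclic}

\subsection{Cyclic representation and Gauss sums}

Let $Q=q^{d+1}$, let $\theta$ generate $\bbF_Q^\ast$, and let
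$\operatorname{Tr}$ be the trace from $\bbF_Q$ to $\bbF_q$. Following
\citet{singer1938}, identify the points with $\bbZ_N$ and the blocks with the
translates $D+j$ of
\[
D=\{x\in\bbZ_N:\operatorname{Tr}(\theta^x)=0\}.
\]
The functions $e_b(x)=\exp(2\pi\ii bx/N)$, $b\in\bbZ_N$, are then eigenvectors
of $A$ with eigenvalues $\sum_{x\in D}e_b(x)$.

The multiplicative characters of $\bbF_Q$ that are trivial on $\bbF_q^\ast$ are
given by $\chi_b(\theta^x)=e_b(x)$. Let $\psi$ be the composition of
$\operatorname{Tr}$ with a nontrivial additive character of $\bbF_q$, and define
the normalized Gauss sum
\[
\gamma(b)=Q^{-1/2}\sum_{z\in\bbF_Q^\ast}\chi_b(z)\psi(z).
\]
The sum of $\psi$ over $\theta^x\bbF_q^\ast$ is $q-1$ if $x\in D$ and $-1$
otherwise. For $b\ne0$ this gives $Q^{1/2}\gamma(b)=q\sum_{x\in D}e_b(x)$, that
is,
\begin{equation}\label{eq:eigen}
Ue_b=\gamma(b)e_b\qquad(b\ne0).
\end{equation}
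In particular, $|\gamma(b)|=1$ and $\gamma(-b)=\overline{\gamma(b)}$ for
$b\ne0$. Also $\gamma(0)=-Q^{-1/2}$.

We need one estimate from arithmetic. Let $\alpha_1,\ldots,\alpha_r$ and
$\beta_1,\ldots,\beta_r$ be multiplicative characters of $\bbF_Q$, with
repetitions allowed, such that no $\alpha_i$ equals any $\beta_j$. Then, for
every $t\in\bbF_Q^\ast$,
\begin{equation}\label{eq:katz}
\Biggl|\sum_{\substack{z,z'\in(\bbF_Q^\ast)^r\\
z_1\cdots z_r=t\,z'_1\cdots z'_r}}
\prod_{i=1}^r\alpha_i(z_i)\overline{\beta_i(z_i')}\,\psi(z_i-z_i')\Biggr|
\le rQ^{r-1/2}.
\end{equation}
This is the bound for hypergeometric sums that follows from
\citet[Section~8.2 and Theorem~8.4.2]{katz1990}; compare
\citet[Lemma~4.2]{gunther2017} for $t=1$.

Write $\E_b$ for the average over $b\in\bbZ_N$. Then $\E_b\chi_b$ is the
indicator of $\bbF_q^\ast$. Expanding the Gauss sums and adding
\eqref{eq:katz} over $t\in\bbF_q^\ast$, we obtain
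\begin{equation}\label{eq:corr}
\Bigl|\E_b\prod_{i=1}^r\gamma(b+b_i)\overline{\gamma(b+b_i')}\Bigr|
\le r(q-1)Q^{-1/2}\le r\kappa^{-1/2}
\end{equation}
whenever no $b_i$ equals any $b_j'$.

\subsection{Prescribing the phases}

An integer vector is \emph{primitive} if its coordinates have greatest common
divisor one. The next lemma expresses the independence of Gauss sums. For the
full character group, such results are due to \citet[Theorem~9.5]{katz1988} and
\citet{rojas2022}. We need the subgroup $\{\chi_b\}$, uniformly in $d$ and $q$.
We derive this from \eqref{eq:corr} by the repeated Cauchy--Schwarz argument
familiar from the study of linear patterns \citep{green2010}.

\begin{lemma}\label{lem:phases}
Let $m\ge2$, let $\Lambda=-\Lambda$ be a finite set of primitive vectors in
$\bbZ^m$, and let $\eta>0$. The following holds for all sufficiently large $N$.
Given any numbers $\vartheta_\nu$, $\nu\in\Lambda$, with $|\vartheta_\nu|=1$
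and $\vartheta_{-\nu}=\overline{\vartheta_\nu}$, there is $a\in\bbZ_N^m$ such
that the residues $\nu\cdot a$ are distinct and nonzero, and
\[
|\gamma(\nu\cdot a)-\vartheta_\nu|\le\eta\qquad(\nu\in\Lambda).
\]
\end{lemma}

\begin{proof}
Choose representatives $\nu_0,\ldots,\nu_t$ of the pairs $\pm\nu$ in $\Lambda$,
enlarging $\Lambda$ if necessary so that $t\ge1$. No two of them are
proportional. Let $a$ be uniform on $\bbZ_N^m$. A fixed nonzero integer linear
form in $a$ vanishes modulo $N$ with probability $O(1/N)$. Hence the residues
are distinct and nonzero with probability tending to one.

It suffices to show that $(\gamma(\nu_j\cdot a))_{j=0}^t$ converges in
distribution to the uniform law on a product of $t+1$ unit circles. A finite
cover of that product by small balls then gives the assertion for all choices
of the $\vartheta_\nu$ at once. By Weyl's criterion, we must prove
\begin{equation}\label{eq:weyl}
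\E_a\prod_{j=0}^t\varphi_j(\nu_j\cdot a)\longrightarrow0,
\end{equation}
where each $\varphi_j$ is a fixed nonnegative power of $\gamma$ or
$\overline\gamma$, and not all exponents are zero. After reordering and
conjugating, we may assume that $\varphi_0=\gamma^{r_0}$ with $r_0\ge1$.

For $1\le j\le t$, fix $v_j\in\bbZ^m$ with $\nu_j\cdot v_j=0$ and
$c_j=\nu_0\cdot v_j\ne0$. Write
$\Delta_u\varphi(b)=\varphi(b+u)\overline{\varphi(b)}$. Replace $a$ by $a+uv_t$
in \eqref{eq:weyl} and average over $u\in\bbZ_N$. The last factor does not
depend on $u$ and has modulus at most one, so Cauchy--Schwarz gives
\[
\Bigl|\E_a\prod_{j=0}^t\varphi_j(\nu_j\cdot a)\Bigr|^2
\le\E_u\Bigl|\E_a\prod_{j=0}^{t-1}
(\Delta_{u\,\nu_j\cdot v_t}\varphi_j)(\nu_j\cdot a)\Bigr|.
\]
Repeat this with $v_{t-1},\ldots,v_1$, using Jensen's inequality at each step.
Since $\nu_0$ is primitive, $\nu_0\cdot a$ is uniform on $\bbZ_N$. We arrive at
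\[
\Bigl|\E_a\prod_{j=0}^t\varphi_j(\nu_j\cdot a)\Bigr|^{2^t}
\le\E_{u_1,\ldots,u_t}
\bigl|\E_b(\Delta_{c_1u_1}\cdots\Delta_{c_tu_t}\gamma^{r_0})(b)\bigr|.
\]
With probability $1-O(1/N)$, the $2^t$ subset sums of $c_1u_1,\ldots,c_tu_t$
are distinct. In that case \eqref{eq:corr} applies to the inner average with
$r=r_02^{t-1}$. The right side is therefore $O(N^{-1}+\kappa^{-1/2})$.
\end{proof}

\section{Construction of the labelling and limiting distributions}
\label{sec:construction}

In the first three subsections, $y$ and $w$ are standardized lists of length
$N$ with $\|y\|_\infty,\|w\|_\infty\le M$. The list $y$ is the population, and
$w$ holds the desired standardized totals.

\subsection{Matching the Fourier coefficients}

By \eqref{eq:eigen}, $U$ changes only the phases of Fourier coefficients. We
first show that this places no restriction on the two histograms. Put
$\omega=\exp(2\pi\ii/3)$. For a function $h$ on $\bbF_3^k$, let
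\[
\widehat h(a)=3^{-k/2}\sum_xh(x)\omega^{-a\cdot x},
\qquad\text{so that}\qquad
h(x)=3^{-k/2}\sum_a\widehat h(a)\omega^{a\cdot x}.
\]
A function $v$ is \emph{odd} if $v(-a)=-v(a)$, and \emph{Hermitian} if
$v(-a)=\overline{v(a)}$. Thus $h$ is real exactly when $\widehat h$ is
Hermitian.

The first lemma rests on the observation of \citet{freedman1980} that the
Fourier coefficients of a randomly arranged list have a nearly normal
histogram.

\begin{lemma}\label{lem:normal}
Let $\eta>0$, and let $k$ be sufficiently large in terms of $p$, $M$ and
$\eta$. There are functions $h\preceq y$ and $h'\preceq w$ on $\bbF_3^k$, and
an odd permutation $\varpi$ of $\bbF_3^k$, such that
\[
\|h\|_2\ge\sqrt p-\eta,\qquad
\|\widehat h-\widehat{h'}\circ\varpi\|_4\le\eta,\qquad
\|\widehat h\|_8,\ \|\widehat{h'}\|_8\le C.
\]
\end{lemma}

\begin{proof}
Put $K=3^k$ and let $k\to\infty$. We allow $N$, $y$ and $w$ to vary arbitrarily
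with $k$, which gives the stated uniformity.

Cut the ball of radius $M$ into $R_\delta$ cells of diameter at most $\delta$.
Define a uniform index $X'$ on an atomless probability space. Divide that space
into $K$ events of equal probability so that, on each of them with at most
$R_\delta$ exceptions, $y(X')$ stays in one cell. The conditional means of
$y(X')$ on these events form a list $h_0\preceq y$ with
\[
p-\|h_0\|_2^2\le\delta^2+4M^2R_\delta/K.
\]
Letting $\delta\to0$ slowly, we get $\|h_0\|_2^2\to p$. The covariance of $h_0$
is at most $I_p$, and so it tends to $I_p$.

Let $h$ be a uniformly random arrangement of $h_0$ on $\bbF_3^k$. The law of
$(\widehat h(a),\widehat h(b))$ is the same for all linearly independent $a,b$.
Any real linear functional of this pair has the form
$K^{-1/2}\sum_xg(x)^\top h(x)$. Here $g$ is a combination, with fixed vector
coefficients, of the real and imaginary parts of $\omega^{a\cdot x}$ and
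$\omega^{b\cdot x}$. These four functions are centered and orthogonal, with
mean square $1/2$. The array $K^{-1/2}g(x)^\top h_0(x')$ has zero row and column
sums, its entries tend uniformly to zero, and $K^{-1}$ times its sum of squares
tends to $\|g\|_2^2$. By the combinatorial central limit theorem
\citep{hoeffding1951}, the functional converges to $N(0,\|g\|_2^2)$. Hence
$\widehat h(a)$ and $\widehat h(b)$ converge jointly to independent standard
complex normal vectors.

Choose one representative from each pair $\pm a\ne0$. Distinct representatives
are linearly independent. By Chebyshev's inequality, the empirical distribution
of $\widehat h$ on the representatives converges weakly, in probability, to the
standard complex normal law on $\bbC^p$. Moreover, for $a\ne0$,
$K^{1/2}\widehat h(a)$ is a combination with unimodular coefficients of three
SRSWOR totals of size $K/3$ from $h_0$. The inequality of
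\citet{hoeffding1963} therefore gives $\E\|\widehat h\|_8^8\le C$.

We can thus fix arrangements for which the weak convergence holds and
$\|\widehat h\|_8\le C$. The convergence then holds in the Wasserstein distance
of order four. Construct $h'$ from $w$ in the same way. The distance between
the two empirical distributions tends to zero, and by Birkhoff's theorem it is
attained by a permutation of the representatives. Let $\varpi$ be its odd
extension. Both transforms are Hermitian and vanish at zero, so
$\|\widehat h-\widehat{h'}\circ\varpi\|_4\to0$.
\end{proof}

The coefficients now nearly agree, but they sit at different frequencies.
Applying $\varpi$ to the frequencies would in general destroy the histogram of
$h'$, whereas an injective linear change of frequencies preserves it. We
therefore pack a larger space with linear copies of $\bbF_3^k$ in two ways, so
that coefficients matched by $\varpi$ land on the same vector.

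Let $c:\bbF_3^\ell\setminus\{0\}\to\bbF_3^k\setminus\{0\}$ be odd. An injective
linear map $\iota:\bbF_3^k\to\bbF_3^\ell$ is \emph{adapted to $c$} if
$c(\iota a)=a$ for every $a\ne0$. A \emph{packing for $c$} is a family of
$3^{\ell-k}$ adapted maps whose images meet pairwise only in zero.

\begin{lemma}\label{lem:packing}
Let $k\ge2$, and let $\ell$ be sufficiently large in terms of $k$. For every
odd permutation $\varpi$ of $\bbF_3^k$, there is an odd map $c$ such that both
$c$ and $\varpi\circ c$ have packings.
\end{lemma}

\begin{proof}
Choose $c$ uniformly among the odd maps. Then $\varpi\circ c$ has the same
distribution, so it is enough to show that $c$ has a packing with probability
tending to one as $\ell\to\infty$. Implied constants in this proof depend on
$k$.

Form a hypergraph whose vertices are the pairs $\pm\xi\ne0$ in $\bbF_3^\ell$
and whose edges are the images of adapted maps. Each edge has $r=(3^k-1)/2$
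vertices and determines its map. Given $c(\xi)=a$, the degree of $\pm\xi$ is
the number of adapted maps with $\iota a=\xi$. Its conditional mean is
\[
d_\ell=(2r)^{-(r-1)}\prod_{i=1}^{k-1}(3^\ell-3^i).
\]
At most $9^k3^{\ell(k-2)}=O(3^{-\ell}d_\ell)$ injective linear maps have two
given vertices in their image. This bounds the number of edges through two
vertices. It also bounds the change in the degree of $\pm\xi$ when $c$ is
altered at one other vertex. By the bounded differences inequality
\citep{mcdiarmid1989}, that degree differs from $d_\ell$ by more than
$d_\ell/\ell$ with probability at most $2\exp\{-\Omega(3^\ell/\ell^2)\}$. A
union bound shows that, with probability tending to one, all degrees are
$(1+o(1))d_\ell$.

We now use Pippenger's theorem \citep{pippenger1989}: for fixed $r$, an
$r$-uniform hypergraph with all degrees $(1+o(1))d_\ell$, and with $o(d_\ell)$
edges through any two vertices, has a matching that covers all but an $o(1)$
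fraction of the vertices. Such a matching has $(1-o(1))(3^\ell-1)/(3^k-1)$
edges, which exceeds $3^{\ell-k}$ for large $\ell$.
\end{proof}

We assemble the copies by indexing them with an extra group coordinate, as in
the difference sets of \citet{mcfarland1973}. A small rotation then makes the
agreement exact.

\begin{proposition}\label{prop:match}
For $0<\eta<1$ there is an integer $s=s(p,M,\eta)$ with the following property.
There are centered functions $F,G,F_1,G_1:\bbF_3^s\to\bbR^p$ and a Hermitian
scalar function $\vartheta$ of modulus one such that
\[
F\preceq y,\qquad G\preceq w,\qquad \|F\|_2\ge\sqrt p-\eta,\qquad
\|F_1\|_\infty,\ \|G_1\|_\infty\le\eta,
\]
and
\begin{equation}\label{eq:match}
\widehat G+\widehat{G_1}=\vartheta\,(\widehat F+\widehat{F_1}).
\end{equation}
\end{proposition}

\begin{proof}
Let $0<\alpha<\eta$ be a small number, to be fixed at the end. Apply
Lemma~\ref{lem:normal} with accuracy $\alpha^2/2$ and a large $k$. Then take
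packings $(\iota_z)$ for $c$ and $(\iota'_z)$ for $\varpi\circ c$ from
Lemma~\ref{lem:packing}, both indexed by $z\in\bbF_3^{\ell-k}$. With
$s=2\ell-k$, define on $\bbF_3^\ell\times\bbF_3^{\ell-k}$
\[
F(x,z)=h(\iota_z^\top x),\qquad G(x,z)=h'({\iota'_z}^{\top}x).
\]
The transposed maps are onto. Hence $F\preceq h\preceq y$,
$G\preceq h'\preceq w$ and $\|F\|_2=\|h\|_2$. Fourier inversion for $h$ gives
\[
\widehat F(\xi,\zeta)=
\begin{cases}
\omega^{-\zeta\cdot z}\,\widehat h(c(\xi)),
&\text{if $\xi\ne0$ lies in the image of $\iota_z$},\\
0,&\text{if $\xi=0$ or $\xi$ lies in no image}.
\end{cases}
\]
The same formula holds for $\widehat G$, with $\iota'_z$ and
$\widehat{h'}(\varpi(c(\xi)))$. In particular,
$\|\widehat F\|_4=\|\widehat h\|_4\le C$.

If $\xi\ne0$ lies in the images of $\iota_z$ and $\iota'_{z'}$, put
$\vartheta_0(\xi,\zeta)=\omega^{\zeta\cdot(z-z')}$. Elsewhere put
$\vartheta_0=1$. This function is Hermitian. Each packing covers exactly
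$3^{\ell-k}$ nonzero vectors with any given value of $c$, and so covers a
fraction $1-3^{-k}$ of $\bbF_3^\ell$ with nonzero vectors. Also, the bounds on
the eighth moments give $|\widehat h|^4,|\widehat{h'}|^4\le C3^{k/2}$
pointwise. Separating the vectors covered by both packings from those covered
by only one, we get
\[
\|\vartheta_0\widehat F-\widehat G\|_4^4
\le\|\widehat h-\widehat{h'}\circ\varpi\|_4^4+C3^{-k/2}\le\alpha^8
\]
when $k$ is large enough.

Now put
\[
v=\frac{\cos\alpha\,\widehat F-\overline{\vartheta_0}\,\widehat G}{\sin\alpha},
\qquad v'=\sin\alpha\,\widehat F+\cos\alpha\,v .
\]
Both are Hermitian and vanish at zero, and $b=|v|+|v'|$ satisfies
$\|b\|_4\le C\alpha$. Let $\varepsilon$ be any odd function on $\bbF_3^s$ with
values $\pm1$ away from zero. Direct multiplication shows that
\[
e^{\ii\varepsilon\alpha}(\widehat F+\ii\varepsilon v)
=\overline{\vartheta_0}\,\widehat G+\ii\varepsilon v'.
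\]
Thus \eqref{eq:match} holds with the Hermitian functions
\[
\vartheta=\vartheta_0e^{\ii\varepsilon\alpha},\qquad
\widehat{F_1}=\ii\varepsilon v,\qquad
\widehat{G_1}=\ii\varepsilon\vartheta_0v'.
\]

It remains to choose the signs, one for each pair of opposite nonzero
frequencies. The coordinates of the values of $F_1$ and $G_1$ are $2p3^s$ real
linear forms in these signs. The coefficient of each sign has modulus at most
$2\cdot3^{-s/2}$ times the corresponding value of $b$. By Cauchy--Schwarz, each
form restricted to $m=t3^s$ of the signs has norm at most $2t^{1/4}\|b\|_4$.

Start from the zero vector and apply Theorem~\ref{thm:LM} repeatedly to the $m$
coordinates not yet equal to $\pm1$, with all thresholds
$4\{\log(32p/t)\}^{1/2}$. At stage $j=0,1,\ldots$ we have $t\le2^{-j}$, and
each form changes by at most $Ct^{1/8}\|b\|_4$. When fewer than $64$
coordinates remain, round them arbitrarily, at a cost of at most $C\|b\|_4$.
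Summing over the stages gives $\|F_1\|_\infty,\|G_1\|_\infty\le C\alpha$.
Choose $\alpha$ so that $C\alpha\le\eta$.
\end{proof}

\subsection{Transfer to the design}

Lemma~\ref{lem:phases} controls primitive frequencies only. We therefore need a
nearly three-valued function that has no other frequencies. Let
$\triangle\subset\bbC$ be the closed triangle with vertices
$1,\omega,\omega^2$. It contains the disc of radius $1/2$ about zero.

\begin{lemma}\label{lem:triangle}
For every $\delta>0$ there are $L\ge2$ and a trigonometric polynomial
$\rho:(\bbR/\bbZ)^L\to\triangle$ such that $\|\rho\|_2\ge1-\delta$ and every
frequency of $\rho$ is primitive and congruent to $(1,\ldots,1)$ modulo $3$.
\end{lemma}

\begin{proof}
The $j$th Fourier coefficient of $\phi(t)=\omega^{\lfloor3t\rfloor}$ is
$3(1-\overline\omega)/(2\pi\ii j)$ if $j\equiv1\pmod3$, and zero otherwise. Let
$\Pi_l$ be the operator that keeps the frequencies all of whose coordinates are
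divisible by $l$. Comparing coefficients, we see that $\Pi_l\phi(t)$ equals
$0$, $\phi(lt)/l$ or $-\phi(-lt)/l$ according as $l\equiv0$, $1$ or
$2\pmod 3$. Hence $\|\Pi_l\phi\|_\infty\le1/l$.

Let $\Phi$ be the convolution of $\phi(t_1)\cdots\phi(t_L)$ with a product of
Fej\'er kernels. It is a trigonometric polynomial with values in $\triangle$
and frequencies congruent to $(1,\ldots,1)$, and
$\|\Pi_l\Phi\|_\infty\le l^{-L}$. Let $\Psi$ be the part of $\Phi$ with
primitive frequencies. By M\"obius inversion, $\Psi-\Phi$ is a combination of
the $\Pi_l\Phi$, $l\ge2$, with coefficients $0,\pm1$. Therefore
\[
\|\Psi-\Phi\|_\infty\le\beta_L:=\sum_{l\ge2}l^{-L}.
\]
By convexity, $\rho=\Psi/(1+2\beta_L)$ takes values in $\triangle$. Choose $L$
so that $\beta_L$ is small, and then the order of the kernels so that
$\|\Phi\|_2$ is close to one.
\end{proof}

\begin{proposition}\label{prop:fractional}
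There are lists $f\in\cP(y)$ such that $Uf\in\cP(w)$ and $\|f\|_2\to\sqrt p$ as
$N\to\infty$.
\end{proposition}

\begin{proof}
Fix $0<\eta<1$, and take $s,F,G,F_1,G_1,\vartheta$ from
Proposition~\ref{prop:match}. Choose $\rho$ in Lemma~\ref{lem:triangle} with
$\|\rho\|_2^s\ge1-\eta$. For $\xi\in\bbF_3^s$, let $\rho_\xi(t_1,\ldots,t_s)$
be the product whose $j$th factor is $1$, $\rho(t_j)$ or
$\overline{\rho(t_j)}$ according as $\xi_j=0$, $1$ or $2$. Let
$\Lambda_\xi\subset(\bbZ^L)^s$ be its set of frequencies. The $j$th component
of a vector in $\Lambda_\xi$ is congruent to $\xi_j(1,\ldots,1)$ modulo $3$, so
these sets are disjoint. Moreover $\Lambda_{-\xi}=-\Lambda_\xi$, and every
vector in $\Lambda=\bigcup_{\xi\ne0}\Lambda_\xi$ is primitive. For
$\nu\in\Lambda_\xi$, let $c_\nu$ be the corresponding coefficient of
$\rho_\xi$; then $|c_\nu|\le1$.

The set $\Lambda$ depends only on $p$, $M$ and $\eta$. For large $N$,
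Lemma~\ref{lem:phases} therefore gives $a=(a_1,\ldots,a_s)\in(\bbZ_N^L)^s$ such
that the residues $\nu\cdot a$, $\nu\in\Lambda$, are distinct and nonzero, and
\begin{equation}\label{eq:close}
|\gamma(\nu\cdot a)-\vartheta(\xi)|\le\frac{\eta}{(M+1)|\Lambda|}
\qquad(\nu\in\Lambda_\xi,\ \xi\ne0).
\end{equation}

Let $X$ be uniform on $\bbZ_N$. Given $X=x$, let $Z_1,\ldots,Z_s\in\bbF_3$ be
independent with $\E(\omega^{Z_j}\mid X=x)=\rho(xa_j/N)$. This is possible
because $\rho$ takes values in $\triangle$. Then
\[
\E(\omega^{\xi\cdot Z}\mid X=x)=\sum_{\nu\in\Lambda_\xi}c_\nu e_{\nu\cdot a}(x).
\]
For $\xi\ne0$ the right side has average zero, so $Z$ is uniform on $\bbF_3^s$.
For a centered function $H$ on $\bbF_3^s$, put $\cT H(x)=\E\{H(Z)\mid X=x\}$.
We have $\cT H\preceq H$ and
\begin{equation}\label{eq:transfer}
\cT H=3^{-s/2}\sum_{\xi\ne0}\widehat H(\xi)
\sum_{\nu\in\Lambda_\xi}c_\nu e_{\nu\cdot a}.
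\end{equation}
In particular, $\cT F\in\cP(y)$ and $\cT G\in\cP(w)$, while $\cT F_1$ and
$\cT G_1$ are centered and bounded by $\eta$. Since the residues are distinct,
Parseval's identity gives
\[
\|\cT F\|_2^2=3^{-s}\sum_\xi|\widehat F(\xi)|^2\|\rho_\xi\|_2^2
\ge(1-\eta)^2\|F\|_2^2.
\]

For $H=F+F_1$ we have $3^{-s/2}|\widehat H|\le M+1$. Combining
\eqref{eq:eigen}, \eqref{eq:match}, \eqref{eq:close} and \eqref{eq:transfer},
we find
\[
\|U\cT(F+F_1)-\cT(G+G_1)\|_\infty\le\eta.
\]
Set $f=\cT(F+F_1)/(1+2M\eta)$. Lemma~\ref{lem:absorb}, applied with error
$2\eta$ on each side, shows that $f\in\cP(y)$ and $Uf\in\cP(w)$. Also
$\sqrt p-C\eta\le\|f\|_2\le\sqrt p$. This holds for all sufficiently large $N$,
and we may let $\eta\to0$ slowly.
\end{proof}

\subsection{Rounding to a permutation}

A fractional labelling with nearly full norm is close to a true labelling in
mean square. The next lemma controls every block total.

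\begin{lemma}\label{lem:round}
Suppose that $y$ takes $R=O((\log N)^p)$ distinct values, and that
$f\in\cP(y)$ satisfies $\|f\|_2\to\sqrt p$. Then there are permutations
$\sigma$ with $\|U\{\sigma(y)-f\}\|_\infty\to0$. The same holds with $U^\top$
in place of $U$.
\end{lemma}

\begin{proof}
We use only \eqref{eq:incidence}, so the two cases are alike. Let
$v_1,\ldots,v_R$ be the values of $y$, with multiplicities $N_1,\ldots,N_R$. An
\emph{assignment} is a nonnegative $N\times R$ matrix $x$ with row sums $1$ and
column sums $N_l$. It defines the centered list $f(x)_i=\sum_lx_{il}v_l$, and
\begin{equation}\label{eq:defect}
\delta(x):=p-\|f(x)\|_2^2
=\frac1N\sum_i\sum_{l<l'}x_{il}x_{il'}|v_l-v_{l'}|^2.
\end{equation}

The assignments with $f(x)=f$ form a nonempty polytope. Start from one of its
vertices. At most $R$ of its rows have more than $p+1$ positive entries.
Indeed, each such row admits a nonzero perturbation, supported on its positive
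entries, that preserves its sum and $f(x)_i$. More than $R$ of these
perturbations would be linearly dependent in $\bbR^R$. A nontrivial combination
of them would then preserve the column sums too, which is impossible at a
vertex.

We perform $p$ rounds, for $r=p+1,p,\ldots,2$. At the start of round $r$, all
but $O(R)$ rows will have at most $r$ positive entries, and the current value
$\delta$ of $\delta(x)$ will be $o(1)$. In each row $i$ with exactly $r$
positive entries, mark two of them, in columns $l(i)$ and $l'(i)$. Call the row
\emph{active} as long as both marked entries are positive.

A round consists of stages, which continue while the number $m$ of active rows
is at least $64R$. In one stage, let $t_i$ be the smaller marked entry of an
active row $i$, and put $b_i=t_i(v_{l(i)}-v_{l'(i)})$. Put $b_i=0$ in the other
rows. Then $|b_i|\le M$. We move mass $u_it_i$ from column $l'(i)$ to column
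$l(i)$, where $u\in[-1,1]^m$ is to be chosen. This keeps the entries
nonnegative and changes $f(x)_i$ by $u_ib_i$.

Let $g_i=|b_i|^2$, with average $\bar g$. By \eqref{eq:incidence},
\[
\sum_j\{(Ag)_j-n\bar g\}^2=\kappa\sum_i(g_i-\bar g)^2\le\kappa mM^4.
\]
Hence at most $m/(64p)$ blocks satisfy $(Ag)_j>n\bar g+8M^2\sqrt{p\kappa}$.
Call these blocks heavy. The change in each coordinate of $(Uf(x))_j$ is a
linear form in $u$ with squared norm at most $(Ag)_j/\kappa$. Apply
Theorem~\ref{thm:LM}, with $u^0=0$, to these $pN$ forms and to the changes in
the $R$ column sums. Give threshold zero to the column sums and the heavy
blocks, and threshold $4\{\log(32pN/m)\}^{1/2}$ to the rest. The hypothesis
holds because
\[
R+\frac m{64}+\frac m{32}\le\frac m{16}.
\]
The result is again an assignment. Since $n\le2\kappa$, the list $Uf(x)$
changes in supremum norm by at most
\begin{equation}\label{eq:stage}
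C\bigl\{(\bar g+\kappa^{-1/2})\log(32pN/m)\bigr\}^{1/2}.
\end{equation}
If $|u_i|=1$, then at least one of $u$ and $-u$ makes row $i$ inactive.
Replacing $u$ by $-u$ if necessary, we make at least $m/4$ rows inactive. In
the remaining rows, $t_i$ at most doubles.

At the first stage, $\bar g\le\delta$ by \eqref{eq:defect}. At stage
$j=0,1,\ldots$ we therefore have $m/N\le(3/4)^j$ and
$\bar g\le\min(4^j\delta,M^2m/N)$. Since $4(3/4)^8<1/2$,
\[
\bar g\log(32pN/m)\le C(4^j\delta)^{1/10}(m/N)^{8/10}
\le C\delta^{1/10}2^{-j/10}.
\]
There are $O(\log N)$ stages. By \eqref{eq:stage}, the whole round changes
$Uf(x)$ by at most
\[
C\delta^{1/20}+C\kappa^{-1/4}(\log N)^{3/2}=o(1).
\]
As $U$ is an isometry on centered lists, $f(x)$ changes by $o(1)$ in
$\|\cdot\|_2$, and $\delta(x)$ remains $o(1)$. Fewer than $64R$ rows are still
active, so all but $O(R)$ rows now have at most $r-1$ positive entries.

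After the last round, all but $O(R)$ rows have a single positive entry, and at
most $N_l$ of these entries lie in column $l$. Give the remaining points the
unused population values in any order. This produces a list $\sigma(y)$ and
changes each standardized total by $O(R\kappa^{-1/2})=o(1)$.
\end{proof}

\subsection{All limiting distributions}

We can now state the two main results.

\begin{theorem}\label{thm:uniform}
Fix $p$ and $M$, and consider the hyperplane designs of any sequence of spaces
$PG(d,q)$ with $d\ge2$ and $N\to\infty$. For each design, let $y$ and $w$ be
standardized lists of $N$ vectors in $\bbR^p$ with
$\|y\|_\infty,\|w\|_\infty\le M$. Then there are permutations $\sigma$ and
$\tau$ such that
\[
\|U\sigma(y)-\tau(w)\|_\infty\longrightarrow0.
\]
\end{theorem}

\begin{proof}
Suppose first that $y$ and $w$ each take $O((\log N)^p)$ values. Let $f$ be
given by Proposition~\ref{prop:fractional}. Lemma~\ref{lem:round}, applied to
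$Uf\in\cP(w)$ with the matrix $U^\top$, gives $\tau$ such that
\[
\eta_N=\|U^\top\tau(w)-f\|_\infty\longrightarrow0.
\]
By Lemma~\ref{lem:absorb}, $f'=U^\top\tau(w)/(1+M\eta_N)$ belongs to $\cP(y)$,
and $\|f'\|_2\to\sqrt p$. A second application of Lemma~\ref{lem:round} gives
$\sigma$ with
\[
\|U\sigma(y)-\tau(w)/(1+M\eta_N)\|_\infty\longrightarrow0.
\]
Since $w$ is bounded, this proves the theorem in the special case.

In general, divide $\bbR^p$ into cubes of side $1/\log N$, and group the units
by the cube containing their value. Let $y^\circ$ replace each value by its
group mean. This list takes $O((\log N)^p)$ values, and its covariance $\Sigma$
tends to $I_p$. Thus $y^\ast=\Sigma^{-1/2}y^\circ$ is standardized and is
eventually bounded by $2M$. Define $w^\ast$ likewise. The special case gives
$\|U\sigma(y^\ast)-\tau(w^\ast)\|_\infty\to0$. Because $\Sigma\to I_p$ and
$\|w^\ast-w\|_\infty\to0$, it follows that
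$\|U\sigma(y^\circ)-\tau(w)\|_\infty\to0$.

To restore the residuals $e=y-y^\circ$, we use the random permutation device of
\citet{chen2026}. Permute the units uniformly and independently within each
group. This does not alter $\sigma(y^\circ)$. A block total of $\sigma(e)$
becomes a sum of independent SRSWOR totals, of combined size $n$, from centered
groups. Within a group, each coordinate ranges over an interval of length at
most $1/\log N$. By the moment generating function bounds of
\citet{hoeffding1963}, each coordinate of each entry of $U\sigma(e)$ exceeds
$t$ in modulus with probability at most
\[
2\exp\{-2t^2\kappa(\log N)^2/n\}\le2\exp\{-t^2(\log N)^2\}.
\]
Take $t=(\log N)^{-1/4}$. A union bound over the $pN$ coordinates shows that
some choice has $\|U\sigma(e)\|_\infty\to0$.
\end{proof}

For limiting distributions, boundedness can be weakened to uniform square
integrability:
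\begin{equation}\label{eq:UI}
\lim_{M\to\infty}\ \limsup_{N\to\infty}\ \frac1N\sum_{i:\,|y_i|>M}|y_i|^2=0.
\end{equation}
This holds, for instance, if a moment of order greater than two stays bounded.

\begin{theorem}\label{thm:laws}
Fix $p$, and consider the hyperplane designs of any sequence of spaces
$PG(d,q)$ with $d\ge2$ and $N\to\infty$. Let $y$ be any sequence of
standardized populations in $\bbR^p$ that satisfies \eqref{eq:UI}.
\begin{enumerate}
\item
Under SRSWOR of size $n$, the standardized sample total converges in
distribution to $N(0,I_p)$.
\item
Under block sampling, which has the same first- and second-order inclusion
probabilities for every labelling, a law $\mu$ on $\bbR^p$ satisfies
\[
T_\sigma\xrightarrow{d}\mu
\]
for some sequence of labellings $\sigma$ if and only if $\mu$ has mean zero and
covariance at most $I_p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\kappa\to\infty$, condition \eqref{eq:UI} implies the Lindeberg
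condition of \citet{hajek1960} for every nonzero linear combination of the
variables. This gives the first assertion, which is classical.

Every $T_\sigma$ has mean zero and covariance $I_p$. Any limit has covariance
at most $I_p$ by Fatou's lemma, and has mean zero because the second moments
are bounded.

For the converse, first let $w$ be another standardized sequence satisfying
\eqref{eq:UI}. In both lists, replace the values of norm greater than $M$ by
zero and standardize again. Given $\eta>0$, for a large fixed $M$ and all large
$N$, the new lists are uniformly bounded and lie within $\eta$ of the old ones
in $\|\cdot\|_2$. Theorem~\ref{thm:uniform} and the isometry of $U$ therefore
give
\begin{equation}\label{eq:L2}
\min_{\sigma,\tau}\|U\sigma(y)-\tau(w)\|_2\longrightarrow0.
\end{equation}

Now let $W$ have an admissible law $\mu$ with covariance $V$, and fix
$0<\eta<1$. Independently of $W$, let $W'$ be zero with probability $1-\eta$
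and be drawn from $N(0,(I_p-V)/\eta)$ otherwise. The law $\mu_\eta$ of $W+W'$
has mean zero and covariance $I_p$, and it is within $\eta$ of $\mu$ in total
variation. Standardize the first $N$ terms of an independent sequence with law
$\mu_\eta$. By the strong law of large numbers, the resulting lists $w$ almost
surely satisfy \eqref{eq:UI} and have empirical distributions tending to
$\mu_\eta$. By \eqref{eq:L2}, the minimum over $\sigma$ of the Prokhorov
distance from the law of $T_\sigma$ to $\mu$ is at most $\eta+o(1)$. As $\eta$
is arbitrary, the minimizing labellings give $T_\sigma\xrightarrow{d}\mu$.
\end{proof}

\section{Two illustrations}
\label{sec:illustrations}

The first illustration concerns inference with an estimated variance. Take
$p=1$, let $\bar y_S$ and $s^2$ be the sample mean and sample variance, and
consider the usual interval for the population mean,
\[
\bar y_S\pm z\,s\Bigl(\frac1n-\frac1N\Bigr)^{1/2}.
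\]

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:laws}, with $p=1$ and fixed $z>1$,
the limiting coverage probabilities attainable by labelling are exactly the
numbers in $[1-z^{-2},1]$.
\end{corollary}

\begin{proof}
Under any labelling, the sample mean of $\min(y_i^2,M^2)$ has the same mean and
variance as under SRSWOR, and its variance is at most $M^4/n$. Together with
\eqref{eq:UI}, Markov's inequality and $\E\bar y_S^2\le1/n$, this gives
$s^2\to1$ in probability. The interval covers the population mean exactly when
$|T_\sigma|\le zs(1-1/N)^{1/2}$. By Chebyshev's inequality, the limiting
coverage is at least $1-z^{-2}$.

For $0<\alpha<z^{-2}$, apply Theorem~\ref{thm:laws} to the law with mass
$1-\alpha$ at zero and mass $\alpha/2$ at each of $\pm\alpha^{-1/2}$. The
coverage tends to $1-\alpha$. A diagonal choice of labellings gives the two
endpoints.
\end{proof}

For $z=1.96$ the range is about $[0.74,1]$. The corollary applies to any binary
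population whose proportion stays away from zero and one.

The second illustration is geometric. Applying Theorem~\ref{thm:uniform} to two
standardized indicator lists gives the following statement.

\begin{corollary}
Fix $\alpha,\beta\in(0,1)$, and let $q\to\infty$ through prime powers. In
$PG(2,q)$ there are a set $X$ of $\lfloor\alpha N\rfloor$ points and a set
$\mathcal L$ of $\lfloor\beta N\rfloor$ lines such that, uniformly over all
lines $B$,
\[
\frac{|B\cap X|-\alpha q}{\sqrt{\alpha(1-\alpha)q}}=
\begin{cases}
\phantom{-}\sqrt{(1-\beta)/\beta}+o(1),&B\in\mathcal L,\\
-\sqrt{\beta/(1-\beta)}+o(1),&B\notin\mathcal L.
\end{cases}
\]
\end{corollary}

The standard eigenvalue bound \citep{haemers1995} says that the number of
incidences between sets of these sizes exceeds $n|X||\mathcal L|/N$ by at most
$(1+o(1))N\{q\,\alpha(1-\alpha)\beta(1-\beta)\}^{1/2}$. Summing over
$B\in\mathcal L$ shows that this bound is asymptotically attained at every pair
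of densities, including in planes of prime order.

\section{Discussion}
\label{sec:discussion}

Theorem~\ref{thm:laws} determines how far Chen's example extends among
uniformly square-integrable populations. No plan with the first- and
second-order inclusion probabilities of SRSWOR can produce an inadmissible
limit, and a projective design, with the smallest possible support, already
produces every admissible one. Conditions such as boundedness, symmetry or an
exactly known population histogram therefore cannot restore the central limit
theorem for these designs. A sufficient condition must also restrict how the
values are placed. For example, choosing the labelling uniformly at random as
part of the plan recovers SRSWOR exactly.

The results are asymptotic. The labellings depend on the population values, and
the proof gives no useful rate of convergence. We have not addressed Chen's
conjecture on inclusion probabilities of higher order.

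Two further questions remain open here. First, some condition on the population
is needed, since relabelling has no effect when all units but one share a
value. We do not know whether \eqref{eq:UI} can be weakened to H\'ajek's
Lindeberg condition, which would include attributes whose prevalence tends to
zero while their expected sample count tends to infinity. Second,
Lemma~\ref{lem:round} applies to every projective plane, but
Proposition~\ref{prop:fractional} uses the arithmetic of finite fields. It
would be interesting to know whether non-Desarguesian planes can impose a
relation between the two histograms beyond their first two moments.

\begin{thebibliography}{99}

\bibitem[Avanzi et~al.(2021)]{avanzi2021}
B. Avanzi, G. Boglioni Beaulieu, P. Lafaye de Micheaux, F. Ouimet and B. Wong.
A counterexample to the central limit theorem for pairwise independent random
variables having a common arbitrary margin. arXiv:2003.01350; published version
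in \emph{J. Math. Anal. Appl.}, 499, 2021.

\bibitem[Chen(2026)]{chen2026}
J. Chen. Low-order inclusion probabilities do not determine asymptotic
normality. arXiv:2610.09168, 2026.

\bibitem[Freedman and Lane(1980)]{freedman1980}
D. Freedman and D. Lane. The empirical distribution of Fourier coefficients.
\emph{Ann. Statist.}, 8:1244--1251, 1980.

\bibitem[Green and Tao(2010)]{green2010}
B. Green and T. Tao. Linear equations in primes. \emph{Ann. of Math.},
171:1753--1850, 2010.

\bibitem[G\"unther and Schmidt(2017)]{gunther2017}
C. G\"unther and K.-U. Schmidt. Merit factors of polynomials derived from
difference sets. \emph{J. Combin. Theory Ser. A}, 145:340--363, 2017.

\bibitem[Haemers(1995)]{haemers1995}
W.~H. Haemers. Interlacing eigenvalues and graphs. \emph{Linear Algebra Appl.},
226--228:593--616, 1995.

\bibitem[H\'ajek(1960)]{hajek1960}
J. H\'ajek. Limiting distributions in simple random sampling from a finite
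population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 5:361--374, 1960.

\bibitem[Hoeffding(1951)]{hoeffding1951}
W. Hoeffding. A combinatorial central limit theorem. \emph{Ann. Math.
Statist.}, 22:558--566, 1951.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W. Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Janson(1988)]{janson1988}
S. Janson. Some pairwise independent sequences for which the central limit
theorem fails. \emph{Stochastics}, 23:439--448, 1988.

\bibitem[Katz(1988)]{katz1988}
N.~M. Katz. \emph{Gauss Sums, Kloosterman Sums, and Monodromy Groups}.
Princeton University Press, 1988.

\bibitem[Katz(1990)]{katz1990}
N.~M. Katz. \emph{Exponential Sums and Differential Equations}. Princeton
University Press, 1990.

\bibitem[Lovett and Meka(2015)]{lovett2015}
S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the
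edges. \emph{SIAM J. Comput.}, 44:1573--1582, 2015.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
C. McDiarmid. On the method of bounded differences. In \emph{Surveys in
Combinatorics, 1989}, pages 148--188. Cambridge University Press, 1989.

\bibitem[McFarland(1973)]{mcfarland1973}
R.~L. McFarland. A family of difference sets in non-cyclic groups.
\emph{J. Combin. Theory Ser. A}, 15:1--10, 1973.

\bibitem[Nagy and Weiner(2026a)]{nagy2026a}
Z.~L. Nagy and Zs. Weiner. Balanced intersection size distributions in finite
geometries and vector spaces. arXiv:2605.23644, 2026.

\bibitem[Nagy and Weiner(2026b)]{nagy2026b}
Z.~L. Nagy and Zs. Weiner. Extremal secant size distributions in projective
planes. arXiv:2610.28541, 2026.

\bibitem[Pippenger and Spencer(1989)]{pippenger1989}
N. Pippenger and J. Spencer. Asymptotic behavior of the chromatic index for
hypergraphs. \emph{J. Combin. Theory Ser. A}, 51:24--42, 1989.

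\bibitem[Rojas-Le\'on(2022)]{rojas2022}
A. Rojas-Le\'on. Equidistribution and independence of Gauss sums.
arXiv:2207.12439, 2022.

\bibitem[Schmidt(2019)]{schmidt2019}
K.-U. Schmidt. Asymptotically optimal Boolean functions. \emph{J. Combin.
Theory Ser. A}, 164:50--59, 2019.

\bibitem[Singer(1938)]{singer1938}
J. Singer. A theorem in finite projective geometry and some applications to
number theory. \emph{Trans. Amer. Math. Soc.}, 43:377--385, 1938.

\bibitem[Spencer(1985)]{spencer1985}
J. Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.},
289:679--706, 1985.

\bibitem[Spencer(1988)]{spencer1988}
J. Spencer. Coloring the projective plane. \emph{Discrete Math.}, 73:213--220,
1988.

\end{thebibliography}

\end{document}
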